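\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Decentralized $Q$-Learning in Zero-sum Markov Games:\\ A Short Proof without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the decentralized $Q$-learning dynamics of Sayin, Zhang, Leslie, Ba\c{s}ar and Ozdaglar for discounted zero-sum Markov games, in which an agent sees only the state, her own action and her own reward. Their main theorem states that the value estimates and the averaged strategies approach equilibrium almost surely, up to a bias proportional to the limiting temperature. The difficulty is that the stage games move while the agents learn. The original proof freezes them by separating two timescales, and then studies a limiting differential equation. We give a short discrete-time proof of the full theorem from two one-sided estimates: asymptotically and up to the bias, each agent's value estimate is at least her equilibrium value, and the sum of the two estimates is at most zero. Both follow from one scalar averaging lemma. The proof also removes the two-timescale assumption, weakens the reachability condition for exact convergence, and improves the constants.
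\end{abstract}

\section{Introduction}\label{sec:intro}

In multi-agent reinforcement learning, several decision-makers adapt in an environment that they control jointly. The standard model is the Markov game \citep{Shapley53,Littman94}. When learning is \emph{decentralized}, each agent must act on her own observations. Her environment then includes another learner, so it is not stationary, and the convergence theory of single-agent $Q$-learning does not apply.

\citet{SZLBO21} overcame this obstacle in discounted zero-sum games. Their agents play a smoothed best response to a local $Q$-function estimate, and keep a value function estimate that changes much more slowly. The analysis is built on this difference in speed. Bounds on how often the states are visited show that each stage game is asymptotically frozen. The o.d.e.\ method and a Lyapunov function for nearly zero-sum games then describe play in the frozen game. Finally, an asynchronous stochastic approximation theorem is applied twice, around an estimate of how well the agents track the minimax values of the moving stage games.

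\medskip\noindent\textbf{Contributions.} We prove their main theorem, for values and strategies and in both temperature regimes, without freezing or tracking the stage games. We compare each local $Q$-function estimate with the \emph{equilibrium} stage game, which does not move. This gives a lower bound for each agent. The zero-sum structure gives an upper bound on the sum, and the two bounds together imply the theorem. The argument
\begin{itemize}
\item is elementary. It relies on Shapley's theorem and two textbook facts about martingales, and uses no differential equation, stochastic approximation theorem or estimate of visit frequencies;
\item needs no relation between the two step sizes. The value estimates may move as fast as the local $Q$-function estimates, or faster;
\item treats positive and vanishing limiting temperatures together, under the weaker of the two original reachability conditions;
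\item yields error bounds that are at most $1-\gamma$ times the original ones, where $\gamma$ is the discount factor.
\end{itemize}

The closest argument we know is that of \citet{SC22}, who pair a lower bound for each agent with an upper bound on a sum. They study fictitious play with a known model and observed actions, and their upper bound uses two timescales and a limiting differential inclusion. The two quantities that we follow are adapted from the two terms of the Lyapunov function of \citet{SZLBO21}. Our observation is that, once adapted, they obey one-sided recursions that hold however quickly the value estimates change. Further credits and comparisons are in \S\ref{sec:related}.

\medskip\noindent\textbf{Organization.} The game and the dynamics are recalled in \S\ref{sec:model}. The results are stated and compared with the original ones in \S\ref{sec:results}, and \S\ref{sec:conclusion} concludes. The supplementary material discusses the literature and contains all proofs. The main argument is in \S\ref{sec:analysis}.

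\medskip\noindent\textbf{Notations.} The players are $i\in\{1,2\}$, and $-i$ is the opponent of $i$. A vector $q$ has entries $q[a]$, largest entry $\max q$ and Euclidean norm $\|q\|$. We write $x\cdot q$ for the inner product and $\Delta(A)$ for the set of distributions on $A$.

\section{Decentralized $Q$-learning in Zero-sum Markov Games}\label{sec:model}

The game has a finite state set $S$, finite action sets $A_s^i$, transition probabilities $p(s'|s,a^1,a^2)$ and a discount factor $\gamma\in[0,1)$. The rewards satisfy $r_s^1+r_s^2=0$ and $|r_s^i|\le R$, where $R>0$. Set
\[
D:=\frac{R}{1-\gamma},\qquad m:=\max_{i,s}|A_s^i|,\qquad \xi:=\max_{s}\log\big(|A_s^1||A_s^2|\big).
\]
A continuation payoff $v\in\mathbb{R}^S$ defines a stage game at $s$, in which player $i$ has the payoff matrix
\[
Q_s^i(v)[a^i,a^{-i}]:=r_s^i(a^1,a^2)+\gamma\sum_{s'}p(s'|s,a^1,a^2)\,v[s'].
\]
For all mixed actions $x^j\in\Delta(A_s^j)$ and all $v,v'\in\mathbb{R}^S$, cancellation of the rewards gives
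\begin{align}
x^i\cdot\big(Q_s^i(v)-Q_s^i(v')\big)x^{-i}&\le\gamma\max(v-v'),\label{eq:diff}\\
x^1\cdot Q_s^1(v)x^2+x^2\cdot Q_s^2(v')x^1&\le\gamma\max(v+v').\label{eq:sum}
\end{align}

For a stationary strategy profile $\pi=(\pi^1,\pi^2)$, let $v_\pi^i[s]$ be the expected discounted reward of player $i$ from state $s$. Then $v_\pi^i[s]=\pi_s^i\cdot Q_s^i(v_\pi^i)\pi_s^{-i}$ and $v_\pi^1+v_\pi^2=0$. By the theorem of \citet{Shapley53}, some stationary profile is an equilibrium from every initial state. All such profiles have the same values $v_*^1=-v_*^2$, and $v_*^i[s]$ is the minimax value of the matrix $Q_s^i(v_*^i)$. In particular,
\begin{equation}\label{eq:G}
G_s^i(y):=\max\big(Q_s^i(v_*^i)\,y\big)-v_*^i[s]\ \ge\ 0\qquad\text{for all }y\in\Delta(A_s^{-i}).
\end{equation}
Thus $G_s^i(y)$ measures how much player $i$ can exploit $y$ in the equilibrium stage game.

\subsection{Decentralized $Q$-learning Dynamics}

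Player $i$ stores a local $Q$-function estimate $\hat q_{s,k}^i\in\mathbb{R}^{A_s^i}$ for each state, and a value function estimate $\hat v_k^i\in\mathbb{R}^S$. Their initial entries lie in $[-D,D]$. Both players use the same deterministic step sizes $\alpha_c,\beta_c$ and temperatures $\tau_c$, indexed by $c\ge1$.

Table~\ref{tab:dyn} gives the dynamics of \citet{SZLBO21}. The mixed action $\bar\pi_k^i$ is the best response smoothed by the entropy, the perturbation for which their theorem is proved. The table also defines the weighted averages $\hat\pi_{s,k}^i\in\Delta(A_s^i)$, which start arbitrarily and do not influence play.

\begin{table}[ht]
\caption{Stage $k$ of the dynamics for player $i$}\label{tab:dyn}
\smallskip\hrule
\begin{enumerate}
\item Let $s=s_k$, and let $c=\#_ks$ be the number of visits to $s$ in stages $0,\dots,k$.
\item Draw $a=a_k^i$ from $\bar\pi_k^i[\cdot]\propto\exp(\hat q_{s,k}^i[\cdot]/\tau_c)$. Observe $r_k^i=r_s^i(a_k^1,a_k^2)$ and $s_{k+1}$.
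\item Leaving all other entries unchanged, set
\begin{align*}
\hat q_{s,k+1}^i[a]&=\hat q_{s,k}^i[a]+\min\Big\{1,\frac{\alpha_c}{\bar\pi_k^i[a]}\Big\}\big(r_k^i+\gamma\hat v_k^i[s_{k+1}]-\hat q_{s,k}^i[a]\big),\\
\hat v_{k+1}^i[s]&=(1-\beta_c)\,\hat v_k^i[s]+\beta_c\,\bar\pi_k^i\cdot\hat q_{s,k}^i,\\
\hat\pi_{s,k+1}^i&=(1-\alpha_c)\,\hat\pi_{s,k}^i+\alpha_c\,\bar\pi_k^i.
\end{align*}
\end{enumerate}
\hrule
\end{table}

Let $\F_k$ be the $\sigma$-field of the history up to and including $s_k$. Given $\F_k$, the actions $a_k^1$ and $a_k^2$ are independent.

\section{Convergence Results}\label{sec:results}

We make two assumptions on the parameters and one on the game.

\begin{assumption}\label{as:step}
The step sizes $\alpha_c,\beta_c\in(0,1]$ satisfy $\sum_c\alpha_c=\sum_c\beta_c=\infty$.
\end{assumption}

\begin{assumption}\label{as:temp}
The temperatures $\tau_c>0$ are non-increasing with limit $\epsilon\ge0$, and $\sum_c\alpha_c^2e^{4D/\tau_c}<\infty$.
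\end{assumption}

\begin{assumption}\label{as:reach}
The directed graph on $S$ that has an edge $s\to s'$ whenever $p(s'|s,a^1,a^2)>0$ for some $(a^1,a^2)$ is strongly connected.
\end{assumption}

These follow from the hypotheses of \citet[Theorem~1]{SZLBO21}, which are their Assumption~1 together with their Assumption~2 or~2$'$.
\begin{itemize}
\item Their Assumption~1 contains \ref{as:step}. It also imposes the separation of timescales.
\item Their Assumption~2 requires that each state be reachable from each state under some sequence of actions, which is \ref{as:reach}. It also requires $\tau_c\downarrow\epsilon>0$ and $\sum_c\alpha_c^2<\infty$. These give \ref{as:temp}, since $e^{4D/\tau_c}\le e^{4D/\epsilon}$.
\item Their Assumption~2$'$ requires reachability under every sequence of actions, which implies \ref{as:reach}. It also requires that $\tau_c\downarrow0$ and that, for some $\rho\in(0,1)$, the sequence $\alpha_c^\rho e^{4D/\tau_c}$ be bounded and $\sum_c\alpha_c^{2-\rho}$ be finite. These give \ref{as:temp} with $\epsilon=0$.
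\end{itemize}
New choices are allowed as well. For example, one may take $\alpha_c=1/c$ and $\tau_c=8D/\log(c+1)$, with $\beta_c=1/c$ or even $\beta_c=1$.

Two basic properties of the dynamics come first. Put $\theta_c:=e^{-2D/\tau_c}/m$, so that the summability condition in \ref{as:temp} reads $\sum_c(\alpha_c/\theta_c)^2<\infty$.

\begin{proposition}\label{prop:bound}
Under \ref{as:step} and \ref{as:temp}, all entries of $\hat q_{s,k}^i$ and $\hat v_k^i$ stay in $[-D,D]$. At the $c$th visit to a state, each action of each player has probability at least $\theta_c$. There is a deterministic $c_0$ such that the minimum in Table~\ref{tab:dyn} equals $\alpha_c/\bar\pi_k^i[a]$ whenever $c\ge c_0$.
\end{proposition}

\begin{proposition}\label{prop:io}
Under \ref{as:step}--\ref{as:reach}, almost surely every state is visited infinitely often.
\end{proposition}

\begin{theorem}\label{thm:main}
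Let both players use Table~\ref{tab:dyn}, and assume \ref{as:step}--\ref{as:reach}. Then, almost surely, for all $i$ and $s$,
\begin{align}
\limsup_{k\to\infty}\big|\hat v_k^i[s]-v_*^i[s]\big|&\le\frac{2}{1-\gamma}\,\epsilon\xi,\label{eq:main1}\\
\limsup_{k\to\infty}\Big(\max_{\pi^i}v^i_{\pi^i,\hat\pi_k^{-i}}[s]-v^i_{\hat\pi_k^i,\hat\pi_k^{-i}}[s]\Big)&\le\frac{2+4\gamma}{(1-\gamma)^2}\,\epsilon\xi.\label{eq:main2}
\end{align}
In particular, if $\epsilon=0$, both of these non-negative sequences converge to zero.
\end{theorem}

This contains the original theorem. Under Assumption~2$'$, that theorem asserts the convergence to zero just stated. Under Assumption~2, it bounds the left-hand sides of \eqref{eq:main1} and \eqref{eq:main2} by $\epsilon\xi g(\gamma)$ and $\epsilon\xi h(\gamma)$, where $g$ and $h$ involve a parameter $\lambda\in(1,1/\gamma)$. For every such $\lambda$ we have $0<1-\lambda\gamma\le1-\gamma$, and hence
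\begin{align*}
g(\gamma)&:=\frac{2+\lambda-\lambda\gamma}{(1-\lambda\gamma)(1-\gamma)}\ \ge\ \frac{2}{(1-\gamma)^2},\\
h(\gamma)&:=\frac{1}{1-\gamma}\Big(4\gamma g(\gamma)+\frac{2(1+\lambda)}{1-\lambda\gamma}\Big)\ \ge\ \frac{4+4\gamma}{(1-\gamma)^3}.
\end{align*}

Here is the idea of the proof when $\epsilon=0$. Up to noise, a local $Q$-function estimate averages the payoffs against the opponent's past mixed actions, and against any such average some action secures the value. So if a player's value estimates are asymptotically too low by at most $L$, her targets are too low by at most $\gamma L$. Next, the gradient of a soft maximum is the mixed action being played, so the rewards cancel in the drift of the sum of the two soft maxima. So if the value estimates asymptotically sum to at most $U$, the targets sum to at most $\gamma U$. The least such $L$ and $U$ are therefore at most zero. As $v_*^1+v_*^2=0$, this determines both limits. It also forces the slack in the first estimate to vanish, and that slack is the exploitability \eqref{eq:G} of the averaged strategies.

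The same tools give the rationality property \citep[Corollary~1]{SZLBO21}.

\begin{corollary}\label{cor:rational}
Assume \ref{as:step}--\ref{as:reach} and let player $i$ use Table~\ref{tab:dyn}. Let the opponent draw $a_k^{-i}$ from $y_{s_k,k}$, where for each $s$ the mixed actions $y_{s,k}$ are $\F_k$-measurable and converge almost surely to a fully mixed $\tilde\pi_s$. Put $\tilde v[s]:=\max_{\pi^i}v^i_{\pi^i,\tilde\pi}[s]$ and $\xi^i:=\max_s\log|A_s^i|$. Then, almost surely, for all $s$,
\[
\limsup_{k\to\infty}\big|\hat v_k^i[s]-\tilde v[s]\big|\le\frac{\epsilon\xi^i}{1-\gamma},\qquad
\limsup_{k\to\infty}\big(\tilde v[s]-v^i_{\hat\pi_k^i,\tilde\pi}[s]\big)\le\frac{(1+\gamma)\epsilon\xi^i}{(1-\gamma)^2}.
\]
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

The convergence of decentralized $Q$-learning follows from a lower bound for each player and an upper bound for the pair. Discounting closes both bounds, so the value estimates need not be slow. Like the original theorem, our result is asymptotic, concerns the averaged strategies, and assumes that the two players share their step sizes. The last assumption is used when their recursions are added or compared.

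\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Related Work}\label{sec:related}

We know of no proof of the theorem other than the original one. The works below concern other dynamics or supply ideas that we use.

\subsection{Two-timescale Learning in Markov Games}

Slowly varying continuation payoffs underlie the best-response dynamics of \citet{LPX20} and the fictitious play of \citet{SPO22}. The zero-sum analysis of \citet{DAS26} builds on the Lyapunov arguments of \citet{SZLBO21,SPO22}. \citet{BL22} allow a single timescale in identical-interest games. In zero-sum games, their continuous-time error bound is proportional to the limiting relative speed of the value update.

\citet{SC22} prove a one-sided asynchronous convergence lemma, and use it to bound each player's error from below and a weighted sum of the errors from above. Our proof has the same outline. In their setting, the value estimate is by definition a best-response payoff against a belief, so it automatically dominates the minimax value of the current stage game. Here there is no belief, and recursion \eqref{eq:z} takes its place. Recursion \eqref{eq:Phi} replaces their differential inclusion.

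\subsection{Decentralized and Payoff-based Learning}

The normalized step size comes from individual $Q$-learning \citep{LC05}. Sums of best-response payoffs, smoothed or not, are classical Lyapunov functions for zero-sum games \citep{Harris98,HH05}. \citet{SZLBO21} combine such a sum with the squared norms of $q^i-Q^i\pi^{-i}$ for frozen matrices $Q^i$. We use the same sum directly in discrete time, and the same difference with the equilibrium matrix as $Q^i$.

Expanding a soft maximum along importance-weighted increments is standard for adversarial bandits \citep{ACFS02}. Analyses of V-learning in finite-horizon games likewise combine a one-sided bound for each player with a regret bound on the gap between their estimates \citep{BJY20,JLWY21}. In discounted games, finite-sample guarantees are known for a mirror-descent algorithm \citep{CLWZ23} and, through coupled drift inequalities, for a two-loop smoothed best-response algorithm \citep{CZMOW24}. The proof of Proposition~\ref{prop:io} adapts the argument of \citet{SJLS00} for Boltzmann exploration by a single agent.

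\section{Preliminary Information}\label{sec:prelim}

\subsection{Martingales and Averaging}

We use two standard facts \citep[Chapter~12]{Williams91}.
\begin{itemize}
\item \emph{$L^2$ convergence.} If $(w_c)$ are martingale differences with $\sum_c\E w_c^2<\infty$, then $\sum_cw_c$ converges almost surely.
\item \emph{L\'evy's Borel--Cantelli lemma.} If $B_k\in\F_{k+1}$, then infinitely many $B_k$ occur almost surely on the event $\{\sum_k\mathbb{P}(B_k|\F_k)=\infty\}$.
\end{itemize}
All the recursions will be handled by the following folklore lemma.

\begin{lemma}\label{lem:avg}
Let $\eta_c\in[0,1]$ with $\sum_c\eta_c=\infty$. Suppose that real sequences satisfy
\[
z_{c+1}\le(1-\eta_c)z_c+\eta_cu_c+e_c
\]
for all large $c$, that $\sum_ce_c$ converges, and that $\limsup_cu_c\le b\in\mathbb{R}$. Then $\limsup_cz_c\le b$.
\end{lemma}

\begin{proof}
The tails $t_c:=\sum_{j\ge c}e_j$ tend to zero. Fix $b'>b$ and put $y_c:=z_c+t_c-b'$. From some index $N$ on,
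\[
y_{c+1}\le(1-\eta_c)y_c+\eta_c(u_c+t_c-b')\le(1-\eta_c)y_c.
\]
Hence $y_c\le y_N\prod_{j=N}^{c-1}(1-\eta_j)\to0$, and so $\limsup_cz_c\le b'$.
\end{proof}

\subsection{The Soft Maximum}

For $q\in\mathbb{R}^A$ and $\tau>0$, let
\[
\phi_\tau(q):=\tau\log\sum_ae^{q[a]/\tau}=\max_{\mu\in\Delta(A)}\{\mu\cdot q+\tau\nu(\mu)\},
\]
where $\nu(\mu)\in[0,\log|A|]$ is the entropy. The maximizer is $x[\cdot]\propto e^{q[\cdot]/\tau}$. Therefore $\phi_\tau(q)$ is non-decreasing in $\tau$, and
\begin{equation}\label{eq:soft}
x\cdot q\le\max q\le\phi_\tau(q)\le x\cdot q+\tau\log|A|.
\end{equation}
The gradient of $\phi_\tau$ at $q$ is $x$, and its Hessian is $(\operatorname{diag}(x)-xx^T)/\tau\preceq I/\tau$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\phi_{\tau'}(q+d)\le\phi_\tau(q+d)\le\phi_\tau(q)+x\cdot d+\frac{\|d\|^2}{2\tau}\qquad\text{for }0<\tau'\le\tau.
\end{equation}

\section{Proofs of Propositions \ref{prop:bound} and \ref{prop:io}}

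\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Since $R+\gamma D=D$, by induction each updated entry is a convex combination of two numbers in $[-D,D]$. Thus $\bar\pi_k^i[a]\ge e^{-D/\tau_c}/(me^{D/\tau_c})=\theta_c$. By \ref{as:temp}, $\alpha_c/\theta_c\le1$ from some $c_0$ on.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:io}]
Summing $2\alpha_c\le(\alpha_c/\theta_c)^2+\theta_c^2$ shows that $\sum_c\theta_c^2=\infty$. Consider an edge $s\to s'$, with $p_0:=p(s'|s,a^1,a^2)>0$. Whenever $s_k=s$, Proposition~\ref{prop:bound} gives
\[
\mathbb{P}(s_{k+1}=s'\,|\,\F_k)\ge p_0\,\theta_{\#_ks}^2.
\]
By L\'evy's lemma, almost surely $s'$ is visited infinitely often if $s$ is. Some state is visited infinitely often because $S$ is finite, so by \ref{as:reach} all states are.
\end{proof}

\section{Convergence Analysis: Proof of Theorem \ref{thm:main}}\label{sec:analysis}

Define
\[
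L^i:=\limsup_{k\to\infty}\max(v_*^i-\hat v_k^i),\qquad
U:=\limsup_{k\to\infty}\max(\hat v_k^1+\hat v_k^2),\qquad
\delta:=\frac{\epsilon\xi}{1-\gamma}.
\]
The random variables $L^i$ and $U$ are finite by Proposition~\ref{prop:bound}. Since $S$ is finite, the upper limit commutes with the maximum over states. After dealing with the noise, we prove $L^i\le\delta$ and $U\le\delta$, and then deduce the theorem.

\subsection{Summing the noise}\label{sec:noise}

Fix a state $s$, and let $k_c$ be the stage of its $c$th visit. By Proposition~\ref{prop:io}, this stopping time is almost surely finite. Write
\[
q_c^i:=\hat q_{s,k_c}^i,\qquad x_c^i:=\bar\pi_{k_c}^i,\qquad \pi_c^i:=\hat\pi_{s,k_c}^i,\qquad v_c^i:=\hat v_{k_c}^i,\qquad \phi_c^i:=\phi_{\tau_c}(q_c^i).
\]
The iterates attached to $s$ do not change between visits. So their upper limits along $c$ and along $k$ agree, and
\begin{equation}\label{eq:vpi}
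v_{c+1}^i[s]=(1-\beta_c)v_c^i[s]+\beta_c\,x_c^i\cdot q_c^i,\qquad
\pi_{c+1}^i=(1-\alpha_c)\pi_c^i+\alpha_cx_c^i.
\end{equation}

Let $c\ge c_0$ and $d_c^i:=q_{c+1}^i-q_c^i$. Given $\F_{k_c}$, entry $a$ is the one updated with probability $x_c^i[a]$. The step size is then $\alpha_c/x_c^i[a]$, and the target has mean $(Q_s^i(v_c^i)x_c^{-i})[a]$. Hence
\begin{equation}\label{eq:q}
d_c^i=\alpha_c\big(Q_s^i(v_c^i)x_c^{-i}-q_c^i\big)+w_c^i,
\end{equation}
where $w_c^i:=d_c^i-\E[d_c^i|\F_{k_c}]$ is $\F_{k_{c+1}}$-measurable. Moreover, since $2D/\tau_c\le e^{2D/\tau_c}=1/(m\theta_c)$,
\[
\frac{\E\big[\|d_c^i\|^2\,\big|\,\F_{k_c}\big]}{\tau_c}
\le\frac1{\tau_c}\sum_ax_c^i[a]\Big(\frac{2D\alpha_c}{x_c^i[a]}\Big)^2
\le\frac{4D^2m\alpha_c^2}{\tau_c\theta_c}
\le2D\Big(\frac{\alpha_c}{\theta_c}\Big)^2.
\]
Thus $\sum_c\E\|d_c^i\|^2/\tau_c<\infty$ by \ref{as:temp}. We also have $\tau_c\le\tau_1$ and $\E(x_c^i\cdot w_c^i)^2\le\E\|w_c^i\|^2\le\E\|d_c^i\|^2$. By monotone convergence and $L^2$ martingale convergence, the series
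\begin{equation}\label{eq:series}
\sum_c\frac{\|d_c^i\|^2}{\tau_c},\qquad\sum_cw_c^i,\qquad\sum_cx_c^i\cdot w_c^i
\end{equation}
converge almost surely.

Fix a sample path on which all states are visited infinitely often and these series converge for all $i$ and $s$. The rest of the proof is deterministic.

\subsection{Bounding each estimate from below}

Put $z_c:=Q_s^i(v_*^i)\pi_c^{-i}-q_c^i$. The matrix here is constant, so \eqref{eq:vpi} and \eqref{eq:q} give the exact recursion
\begin{equation}\label{eq:z}
z_{c+1}=(1-\alpha_c)z_c+\alpha_c\big(Q_s^i(v_*^i)-Q_s^i(v_c^i)\big)x_c^{-i}-w_c^i.
\end{equation}
By \eqref{eq:diff}, each entry of $\big(Q_s^i(v_*^i)-Q_s^i(v_c^i)\big)x_c^{-i}$ is at most $\gamma\max(v_*^i-v_c^i)\le\gamma L^i+o(1)$. Lemma~\ref{lem:avg}, applied to each entry, yields $\max z_c\le\gamma L^i+o(1)$. By \eqref{eq:G} and \eqref{eq:soft},
\begin{equation}\label{eq:lower}
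v_*^i[s]+G_s^i(\pi_c^{-i})=\max(q_c^i+z_c)\le\phi_c^i+\gamma L^i+o(1).
\end{equation}
Since $G_s^i\ge0$ and $\phi_c^i\le x_c^i\cdot q_c^i+\tau_c\xi$, it follows that
\[
v_*^i[s]-x_c^i\cdot q_c^i\le\gamma L^i+\epsilon\xi+o(1).
\]
By \eqref{eq:vpi} and Lemma~\ref{lem:avg} with $\eta_c=\beta_c$, we get $\limsup_c(v_*^i[s]-v_c^i[s])\le\gamma L^i+\epsilon\xi$. The state $s$ was arbitrary, so $L^i\le\gamma L^i+\epsilon\xi$. That is,
\begin{equation}\label{eq:L}
L^i\le\delta.
\end{equation}

\subsection{Bounding the sum from above}

Put $\Phi_c:=\phi_c^1+\phi_c^2$ and $e_c:=\sum_i\big(x_c^i\cdot w_c^i+\|d_c^i\|^2/(2\tau_c)\big)$. The series $\sum_ce_c$ converges by \eqref{eq:series}. Using \eqref{eq:taylor} and \eqref{eq:q}, and then \eqref{eq:sum} and \eqref{eq:soft}, we obtain
\begin{align}
\Phi_{c+1}&\le\Phi_c+\alpha_c\sum_{i}\big(x_c^i\cdot Q_s^i(v_c^i)x_c^{-i}-x_c^i\cdot q_c^i\big)+e_c\notag\\
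&\le(1-\alpha_c)\Phi_c+\alpha_c\big(\gamma\max(v_c^1+v_c^2)+\tau_c\xi\big)+e_c.\label{eq:Phi}
\end{align}
Lemma~\ref{lem:avg} gives $\limsup_c\Phi_c\le\gamma U+\epsilon\xi$. Also, by \eqref{eq:vpi} and \eqref{eq:soft},
\[
(v_{c+1}^1+v_{c+1}^2)[s]\le(1-\beta_c)(v_c^1+v_c^2)[s]+\beta_c\Phi_c,
\]
so the lemma gives $\limsup_c(v_c^1+v_c^2)[s]\le\gamma U+\epsilon\xi$. The state $s$ was arbitrary, so $U\le\gamma U+\epsilon\xi$. Therefore
\begin{equation}\label{eq:U}
U\le\delta\qquad\text{and}\qquad\limsup_c\Phi_c\le\gamma\delta+\epsilon\xi=\delta.
\end{equation}

\subsection{Combining the two bounds}

\emph{Values.} Since $v_*^i=-v_*^{-i}$, we have
\[
\hat v_k^i-v_*^i=(\hat v_k^1+\hat v_k^2)+(v_*^{-i}-\hat v_k^{-i}).
\]
By \eqref{eq:L} and \eqref{eq:U}, each entry of $\hat v_k^i-v_*^i$ has upper limit at most $U+L^{-i}\le2\delta$. Its lower limit is at least $-L^i\ge-\delta$. This proves \eqref{eq:main1}.

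\medskip\noindent\emph{Strategies.} Add \eqref{eq:lower} over the two players. The equilibrium values cancel, leaving
\[
G_s^1(\pi_c^2)+G_s^2(\pi_c^1)\le\Phi_c+\gamma(L^1+L^2)+o(1)\le(1+2\gamma)\delta+o(1).
\]
Both terms on the left are non-negative. Hence $\Gamma_k:=\max_{i,s}G_s^i(\hat\pi_{s,k}^{-i})$ satisfies $\limsup_k\Gamma_k\le(1+2\gamma)\delta$.

Now let $\pi^i$ be any stationary strategy, and put $V:=v^i_{\pi^i,\hat\pi_k^{-i}}$. By \eqref{eq:diff} and \eqref{eq:G}, for every $s$,
\[
V[s]=\pi_s^i\cdot Q_s^i(V)\hat\pi_{s,k}^{-i}\le v_*^i[s]+\Gamma_k+\gamma\max(V-v_*^i).
\]
Thus $\max(V-v_*^i)\le\Gamma_k/(1-\gamma)$. Apply this to player $i$ with the strategy $\pi^i$, and to player $-i$ with the strategy $\hat\pi_k^{-i}$. Writing $\hat\pi_k=(\hat\pi_k^1,\hat\pi_k^2)$, we find
\[
v^i_{\pi^i,\hat\pi_k^{-i}}[s]-v^i_{\hat\pi_k}[s]
=\big(v^i_{\pi^i,\hat\pi_k^{-i}}-v_*^i\big)[s]+\big(v^{-i}_{\hat\pi_k}-v_*^{-i}\big)[s]
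\le\frac{2\Gamma_k}{1-\gamma}.
\]
Maximizing over $\pi^i$ and letting $k\to\infty$ proves \eqref{eq:main2}.\hfill$\square$

\section{Proof of Corollary \ref{cor:rational}}

Proposition~\ref{prop:bound} still holds for player $i$. The opponent's action probabilities are eventually bounded away from zero, so the series in the proof of Proposition~\ref{prop:io} still diverges and that proposition holds too. Hence \S\ref{sec:noise} applies to player $i$, with $x_c^{-i}:=y_{s,k_c}\to\tilde\pi_s$.

Put $\tilde q_s:=Q_s^i(\tilde v)\tilde\pi_s$, so that $\max\tilde q_s=\tilde v[s]$ by Bellman's equation. Let $L:=\limsup_k\|\hat v_k^i-\tilde v\|_\infty$. By \eqref{eq:q} and Lemma~\ref{lem:avg}, applied to the entries of $\pm(q_c^i-\tilde q_s)$, we have $\limsup_c\|q_c^i-\tilde q_s\|_\infty\le\gamma L$. Then \eqref{eq:soft} gives
\[
\limsup_c\big|x_c^i\cdot q_c^i-\tilde v[s]\big|\le\gamma L+\epsilon\xi^i.
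\]
By \eqref{eq:vpi} and the lemma, $L\le\gamma L+\epsilon\xi^i$. So $L\le\delta^i:=\epsilon\xi^i/(1-\gamma)$, which is the first claim.

These bounds also give $\limsup_c(\tilde v[s]-x_c^i\cdot\tilde q_s)\le(1+\gamma)\delta^i$. By \eqref{eq:vpi} and the lemma, the same holds with $\pi_c^i$ in place of $x_c^i$. Finally, for $V:=v^i_{\hat\pi_k^i,\tilde\pi}$, inequality \eqref{eq:diff} gives
\[
\tilde v[s]-V[s]\le\big(\tilde v[s]-\hat\pi_{s,k}^i\cdot\tilde q_s\big)+\gamma\max(\tilde v-V).
\]
Maximizing over $s$, rearranging and letting $k\to\infty$ proves the second claim.\hfill$\square$

\end{document}
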